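# The critical scaling factor of fineSTRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** fineSTRUCTURE clusters individuals using a multinomial likelihood for the coancestry matrix, with all counts divided by a factor $c$. We determine the critical value of $c$ for recovery of the true populations by its exact posterior. We assume haploid individuals, many more independent loci than individuals, common alleles, small frequency differences and fixed hyperparameters. A locus may be a SNP or a non-recombining haplotype block. For separated populations, the critical value is the published value multiplied by the leading eigenvalue of the population PCA matrix. For one population with $N$ individuals and $d=o(N^3/\log^2N)$ effective markers, the multiplier is $1+(\frac23+o(1))\sqrt{N/d}$, and at the published value the number of inferred populations tends to infinity. We also give a three-population example in which every $c$ fails.

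## Introduction

Lawson, Hellenthal, Myers and Falush (2012, Text S4) showed that, under weak drift, the fineSTRUCTURE likelihood agrees to leading order with that of STRUCTURE. The agreement requires $c$ to be twice the ratio of the true variance of a coancestry count to its multinomial variance. We call this value $c_0$. They proposed the same rule for linked data, and expected the choice to matter little when structure is strong.

The purpose of the calibration is that the reported populations should be real. Agreement to leading order does not guarantee this, because the posterior compares exponentially many partitions. Here we analyse that posterior for discrete genotypes, without a normal approximation.

In the following summary, $1+\theta$ is the leading eigenvalue of the population PCA matrix and $d$ is the effective number of markers. The assumptions outlined in the abstract are stated in full below.

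**Proposition 1.** If the populations are separated and $c$ exceeds $c_0(1+\theta)$ by any fixed factor, the posterior concentrates on the true partition. A suitable $c$ can be computed from the data.

**Proposition 2.** If there are at least two separated populations and $c$ falls short of $c_0(1+\theta)$ by any fixed factor, the posterior overestimates their number. The value $c_0$ itself does so once $\theta\gg\log N/\sqrt N$, which includes weak drift.

**Proposition 3.** At $c_0$, two populations are reported as at least a constant times $\sqrt{\theta/\log N}$ populations. This bound can be as large as $N^{1/2-o(1)}$. We then give an example in which no choice of $c$ works.

**Proposition 4.** For one population and $d\ll N^3/\log^2N$, the critical value is $c_0(1+(\frac23+o(1))\sqrt{N/d})$. At $c_0$ the number of inferred populations diverges. If $d\gg N^3/\log^2N$, then $c_0$ gives the right answer.

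We know of no earlier consistency theorem for fineSTRUCTURE. Consistency results for block models, such as Bickel and Chen (2009), Wang and Bickel (2017) and Papamichalis and Ruane (2026), assume independent edges. Both of our thresholds come from dependence between entries.

Dirichlet process mixtures create extra clusters even when correctly specified (Miller and Harrison 2014; Ascolani 2026). That is not the mechanism here, since Proposition 1 holds with the same prior. Oversplitting under misspecification (Cai et al. 2021), tempering as a remedy for misspecification (Grünwald and van Ommen 2017), and scalar versus matrix adjustment of composite likelihoods (Ribatet et al. 2012) are established ideas. Our contribution is to locate the transition exactly for this method.

## Notes on notation

For vectors and matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the entrywise inner product and its norm. Limits are taken as $N\to\infty$, and limits of posterior probabilities hold in probability. "Whp" means with probability tending to one. The constant $C$ may change between occurrences and never depends on $N$.

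We use the standard concentration inequalities and covering bounds in Vershynin (2018), and write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. If $\xi$ is centred and $\|\xi\|_{\psi_1}\le b$, then for $|u|\le 1/(Cb)$,
$$\log \mathbb E e^{u\xi}=\tfrac12u^2\mathbb E\xi^2+\tfrac16u^3\mathbb E\xi^3+O(u^4b^4).\tag{1}$$

We call the parts of the true partition $z^*$ *populations*, and those of a candidate partition $z$ *clusters*. The common refinement of two partitions is $z\wedge z'$.

The projection $B_z$ averages a vector within clusters. On symmetric matrices with zero diagonal, the projection $Q_z$ averages the off-diagonal entries within each pair of clusters. Equivalently, it averages over permutations within clusters. Write $B_*,Q_*$ when $z=z^*$, and put
$$\mathcal T=\{T=T^\top:\ T_{ii}=0,\ T\mathbf 1=0\},\qquad \mathcal T_0=\{T\in\mathcal T:Q_*T=0\},\qquad V_z=Q_z\mathcal T .$$
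The orthogonal projections onto $\mathcal T$, $\mathcal T_0$ and a subspace $V$ are $\Pi$, $\Pi_0$ and $\Pi_V$. If $z$ has $K$ clusters, then $\dim V_z\le K(K-1)/2$.

## Definitions and Initial Assumptions

**The data.** There are $N$ haploid individuals from $K_0$ populations of sizes $N_a$, typed at $L$ loci. Locus $l$ has $k_l\ge2$ alleles. An individual from population $a$ carries allele $h$ with probability $f_{alh}$, independently across individuals and loci. Let $D_{ilh}$ indicate that individual $i$ carries $h$, and let $A_{lh}=\sum_iD_{ilh}$.

Li and Stephens (2003) painting, with vanishing mutation rate, no recombination within loci and free recombination between them, gives the coancestry matrix
$$X_{ij}=\sum_{l,h}\frac{D_{ilh}D_{jlh}}{A_{lh}-1}\quad(i\ne j),\qquad X_{ii}=0 .$$
The unlinked matrix of Lawson et al. is the case $k_l=2$. Define
$$d=\sum_l(k_l-1),\qquad \gamma=\frac Nd,\qquad c_0=\frac{2d}{L(N-1)} .$$
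To leading order, $c_0$ is twice the variance-to-mean ratio of $X_{ij}$. For SNPs it equals $2/(N-1)$.

**Drift.** Let $\bar f_{lh}=\sum_aN_af_{alh}/N$, and let $\mu_{al}$ be the vector with coordinates $(f_{alh}-\bar f_{lh})/\bar f_{lh}^{1/2}$. Let $\mu_l$ be the $N\times k_l$ matrix whose $i$th row is $\mu_{al}$ when $i$ belongs to $a$. Put
$$G=\frac1d\sum_l\mu_l\mu_l^\top,\qquad \theta=\lambda_{\max}(G),\qquad F_{ab}=\frac1d\sum_l|\mu_{al}-\mu_{bl}|^2,$$
and set $\Delta=\min_{a\ne b}F_{ab}$ and $\zeta=\max_{a,l}|\mu_{al}|$. Thus $G$ is the relative drift matrix, and we call $I+G$ the population PCA matrix. For two populations, $\theta=N_1N_2F_{12}/N$. We write
$$\kappa=c_0/c,\qquad \tau=\kappa(1+\theta).$$

**The fineSTRUCTURE posterior.** Let $z$ have $K=K(z)$ clusters of sizes $n_a$, and put $\hat n_{ab}=n_b-\mathbf 1\{a=b\}$. The likelihood and partition prior are
$$\prod_{i\ne j}\Big(\frac{P_{z_iz_j}}{\hat n_{z_iz_j}}\Big)^{X_{ij}/c},\qquad \pi(z)\propto\alpha^K\prod_a(n_a-1)! .$$
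The rows of $P$ have independent Dirichlet priors, with weights $\beta_{ab}$ on those $b$ for which $\hat n_{ab}>0$.

Fix a small $p>0$. Assumptions A1–A4 hold throughout. A5 is used only where stated.

**A1. Large populations and common alleles.** $K_0$ is fixed, $N_a\ge pN$ and $f_{alh}\ge p$. Hence $L\le d\le L/p$.

**A2. Many loci.** $L/(N\log^3N)\to\infty$ and $L\le N^{1/p}$.

**A3. Small differences and no dominant locus.** $\zeta\to0$ and $N\zeta^2\le(1+\theta)\log^2N$. Note that $\theta\le N\zeta^2=o(N)$, but $\theta$ need not be bounded.

**A4. Fixed hyperparameters.** $\alpha$ is fixed and $p\le N\beta_{ab}/\hat n_{ab}\le1/p$.

**A5. Separation.** Either $K_0=1$, or $Nd\Delta^2/((1+\theta)\log N)\to\infty$.

For two populations, A5 reduces to $F_{12}\gg\sqrt{\log N/(Nd)}$. This is the PCA detection scale of Patterson et al. (2006), multiplied by $\sqrt{\log N}$.

## S1: The posterior and the fluctuations of the coancestry matrix

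Let $w(x)=(N-1)/(\max(x,pN/2)-1)$. Let $Y^{(l)}$ have zero diagonal and off-diagonal entries $\sum_hw(A_{lh})D_{ilh}D_{jlh}$. Define
$$Y=\frac1L\sum_lY^{(l)},\qquad W=\frac Ld\,\Pi Y,\qquad W_0=\Pi_0W=W-Q_*W,\qquad \xi_l(T)=\langle Y^{(l)},T\rangle .$$
Thus $d\langle W,T\rangle=\sum_l\xi_l(T)$ for $T\in\mathcal T$.

Whp every $A_{lh}$ is at least $pN/2$. In that case $Y=(N-1)X/L$, and $Y_{ij}=1+(d/L)W_{ij}$ for $i\ne j$. We work on this event whenever we discuss the posterior. Expectations are not conditioned on it.

### Preliminary 1: the form of the posterior

*Let $\eta=C(\zeta^2+1/N+\sqrt{\log N/L})$. Whp, $\max|W_{ij}|\le\eta$ and, for every $c$, the posterior is proportional to $\pi(z)\Omega(z)e^{\ell(z)}$, where*
$$\ell(z)=\frac{\kappa L^2}{2d}\sum_{i\ne j}Y_{ij}\log(Q_zY)_{ij}.$$
*If $z'$ refines $z$, then*
$$\ell(z')-\ell(z)=(1+O(\eta))\,\frac{\kappa d}4\,|Q_{z'}W-Q_zW|^2 .\tag{2}$$
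*The factor $\Omega$ satisfies*
$$(N+\kappa)^{-CK^2}\le\Omega(z)\le1 .\tag{3}$$
*If $\kappa d\ge1$ and $z$ has $K_1$ singleton clusters, then, with $\omega=N\sqrt{\kappa d}$,*
$$\Omega(z)=e^{O(K^2)}\,\omega^{-K(K-1)+K_1}\prod_a(n_a/N)^{1/2}.\tag{4}$$

**Proof:**

Condition on the alleles of a bounded number of individuals. Taylor expansion gives conditional means $\bar f_{lh}^{-1}+O(1/N)$ for $w(A_{lh})$ and $\bar f_{lh}^{-2}+O(1/N)$ for its square. Hence $\mathbb EY^{(l)}_{ij}=1+\langle\mu_{al},\mu_{bl}\rangle+O(1/N)$ for $i$ in $a$ and $j$ in $b$. Hoeffding's inequality now bounds $\max|W_{ij}|$.

Up to a constant, $\ell(z)$ is the log likelihood maximised over $P$. Define $\Omega(z)$ as the ratio of the integrated likelihood to the maximised likelihood. It is at most one and decreases with $\kappa$.

In $\ell(z')-\ell(z)$ we may replace $Y$ by $Q_{z'}Y$. The matrices $Q_{z'}Y$ and $Q_zY$ have equal totals. So (2) follows from
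$$x\log(x/y)-x+y=(1+O(\eta))(x-y)^2/2\qquad\text{for }x,y=1+O(\eta).$$

Suppose $\kappa d\ge1$. Let $t_{ab}\asymp\kappa d\,n_a\hat n_{ab}$ be the total of $X_{ij}/c$ over $i$ in cluster $a$ and $j$ in cluster $b$, and let $t_a=\sum_bt_{ab}$. By the Dirichlet integral and Stirling's formula, row $a$ contributes to $\Omega$ the factor
$$e^{O(K)}\,t_a^{1/2}\prod_b\beta_{ab}\,t_{ab}^{-1/2}(t_{ab}/t_a)^{\beta_{ab}} .$$
Here $(t_{ab}/t_a)^{\beta_{ab}}\asymp1$, $\ \beta_{ab}t_{ab}^{-1/2}\asymp\omega^{-1}(n_b/n_a)^{1/2}$ and $t_a^{1/2}\asymp\omega(n_a/N)^{1/2}$. Multiplying over the $K^2-K_1$ nonempty pairs of clusters gives (4). Together with monotonicity in $\kappa$, this gives (3). ∎

We also need to count partitions. Call two individuals *mismatched* if they share a cluster but not a population. Let $m(z)$ be the largest number of disjoint mismatched pairs. Then
$$\sum_{z:\,K(z)=K,\ m(z)=m}\frac{\pi(z)}{\pi(z^*)}\le CN^{5m}(\log N)^K .\tag{5}$$

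To see this, delete the $2m$ paired individuals, for which there are at most $N^{2m}$ choices. Each remaining cluster lies in one population. Reinserting one individual in all possible ways multiplies the unnormalised prior weight by at most $N+\alpha$.

For the remaining partition, replace $\alpha$ by $x=\alpha/\log N$, at a cost of at most $(\log N)^K$. The partitions of $n\le N$ individuals then have total weight $x(x+1)\cdots(x+n-1)\le C(n-1)!$. Applying this within each population proves (5).

### Preliminary 2: single-locus moments

Let $e_l$ be the $N\times k_l$ matrix with entries $(D_{ilh}-\mathbb ED_{ilh})/\bar f_{lh}^{1/2}$. Put $q_l(T)=\operatorname{tr}(e_l^\top Te_l)$ and $g_l(T)=\operatorname{tr}(\mu_l^\top Te_l)$.

*For $T\in\mathcal T$,*
$$\|\xi_l(T)-\mathbb E\xi_l(T)\|_{\psi_1}\le C(|T|+|T\mu_l|).\tag{6}$$
*For $T\in\mathcal T_0$, we have $\mathbb E\xi_l(T)=0$ and*
$$\|\xi_l(T)-2g_l(T)\|_{\psi_1}\le C|T|,\tag{7}$$
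$$d\operatorname{Var}\langle W,T\rangle=\big(1+O(\zeta+N^{-1/2})\big)\big(2|T|^2+4\operatorname{tr}TGT\big)\le(2+o(1))(1+\theta)|T|^2 .\tag{8}$$
*If $\widehat W_{ab}$ is the value of $Q_*W$ on populations $a,b$, then for $a\ne b$,*
$$\widehat W_{aa}+\widehat W_{bb}-2\widehat W_{ab}=(1+O(1/N))F_{ab}+O_P\Big(\sqrt{(N^{-2}+F_{ab}/N)/d}\Big).\tag{9}$$

**Proof:**

Since $T\mathbf 1=0$,
$$\xi_l(T)=\sum_h(1+r_{lh})\,(e_{l}+\mu_{l})_{\cdot h}^\top\,T\,(e_{l}+\mu_{l})_{\cdot h},\qquad r_{lh}=\bar f_{lh}w(A_{lh})-1 .$$
The variable $r_{lh}$ is bounded, with sub-Gaussian norm $O(N^{-1/2})$. For each $h$, the term quadratic in $e_l$ has $\psi_1$ norm $O(|T|)$ by the Hanson–Wright inequality. The linear term has sub-Gaussian norm $O(|T\mu_l|)$. The constant term is at most $\sqrt N\zeta|T\mu_l|$ in absolute value, and vanishes on $\mathcal T_0$. These facts give (6) and (7).

Exchangeability within populations gives $\mathbb E\xi_l(T)=\mathbb E\xi_l(Q_*T)$, which is zero on $\mathcal T_0$. On that space, $\xi_l-q_l-2g_l$ has $L^3$ norm $O(N^{-1/2}(|T|+|T\mu_l|))$.

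Each row of $e_l$ has covariance within $O(\zeta)$ of the projection orthogonal to $(\bar f_{lh}^{1/2})_h$. That projection has rank $k_l-1$ and fixes every $\mu_{al}$. Thus, up to factors $1+O(\zeta)$,
$$\operatorname{Var}q_l=2(k_l-1)|T|^2,\qquad \operatorname{Var}g_l=|T\mu_l|^2 .$$
The two variables are uncorrelated because $T$ has zero diagonal. Summing over $l$ gives the equality in (8). For the inequality, $B_*TB_*=0$ implies $\operatorname{tr}TGT\le\theta|B_*T|^2\le\theta|T|^2/2$.

The left side of (9) is $\langle W,T^{ab}\rangle$ for a matrix $T^{ab}\in\mathcal T$. Its nonzero entries are $1/(N_a(N_a-1))$ within $a$, $1/(N_b(N_b-1))$ within $b$, and $-1/(N_aN_b)$ between them. The fluctuation in (9) follows from (6), since $|T^{ab}|\asymp1/N$ and $|T^{ab}\mu_l|^2\le C|\mu_{al}-\mu_{bl}|^2/N$.

For the mean, take distinct $i,i'$ in $a$ and $j,j'$ in $b$. Allele $h$ contributes
$$\mathbb E\big[w(A_{lh})(D_{ilh}-D_{jlh})(D_{i'lh}-D_{j'lh})\big].$$
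The product of differences vanishes unless exactly two of these four individuals carry $h$. If $A'$ counts the other carriers, the expectation is therefore $(f_{alh}-f_{blh})^2\,\mathbb Ew(2+A')$. Summing gives (9). ∎

### Preliminary 3: how much noise a partition can fit

For a subspace $V$ of symmetric matrices and a partition $z$, define
$$Z_V=\frac{d\,|\Pi_VW_0|^2}{4(1+\theta)},\qquad Z(z)=\frac{d\,|Q_{z\wedge z^*}W_0|^2}{4(1+\theta)} .$$

*Fix $0<\varepsilon<1/2$ and $H>0$. For large $N$,*
$$\Pr(Z_V\ge y)\le C_\varepsilon^{\dim V}e^{-(1-\varepsilon)y}\qquad(0\le y\le HN\log N).\tag{10}$$
*There is an event $\mathcal E$, holding whp, on which $Z(z)\le C(N\log N+K(z)^2)$ for all $z$. Moreover,*
$$\mathbb E\big[e^{(1-2\varepsilon)Z(z)};\mathcal E\big]\le e^{CK(z)^2}.\tag{11}$$

**Proof:**

Take $T\in\mathcal T_0$ with $|T|\le1$. The bounds in (6) are at most $C\sqrt{1+\theta}\log N$, and their squares sum to at most $Cd(1+\theta)$. By (1) and (8),
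$$\log\mathbb Ee^{ud\langle W,T\rangle}\le(1+o(1))\,d(1+\theta)u^2\qquad\text{when }|u|\sqrt{1+\theta}\log N\to0 .$$
A2 permits the choice $u=\sqrt{y/(d(1+\theta))}$. It gives
$$\Pr\big(\langle W,T\rangle\ge2\sqrt{(1+\theta)y/d}\big)\le e^{-(1-o(1))y}.$$
Apply this to the images under $\Pi_0$ of an $\varepsilon/4$-net of the unit sphere of $V$. This proves (10).

The range of $Q_{z\wedge z^*}$ has dimension at most $K_0^2K^2$. Split it into $O(1+K^2/(N\log N))$ orthogonal subspaces, each of dimension at most $N\log N$. There are at most $N^N$ partitions, so (10) bounds all the resulting $Z_V$ by $CN\log N$ whp. This defines $\mathcal E$.

If $K^2\ge N\log N$, then (11) is immediate. Otherwise it follows by integrating (10). ∎

## S2: The critical value for separated populations

### Proposition 1: recovery above the critical value

*Assume A5, and fix $1<\rho_1\le\rho_2$. Then $\Pr(z=z^*\mid X)\to1$, uniformly over*
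$$\rho_1c_0(1+\theta)\le c\le\rho_2c_0(1+\theta).$$

**Proof:**

We first bound the cost of mismatches. If $i,j$ share a cluster, rows $i$ and $j$ of $Q_zQ_*W$ agree outside columns $i,j$. If they belong to different populations, (9) and A5 show that the corresponding parts of the rows of $Q_*W$ have squared distance at least $N\Delta^2/C$. Summing over disjoint mismatched pairs gives, whp and for all $z$,
$$|(I-Q_z)Q_*W|^2\ge m(z)N\Delta^2/C .$$

Let $z'=z\wedge z^*$. By (2), $\ell(z')-\ell(z^*)\le(1+C\eta)\tau Z(z)$. Also,
$$(Q_{z'}-Q_z)W=(I-Q_z)Q_*W+(I-Q_z)Q_{z'}W_0 .$$
Using (2) and $|x+y|^2\ge|x|^2/2-|y|^2$, we obtain
$$\ell(z')-\ell(z)\ge\kappa dN\Delta^2m(z)/C-\tau Z(z)/2 .$$
The left side is nonnegative, so it is also at least $\varepsilon$ times the right side, for any fixed $\varepsilon\in(0,1)$. Hence, for every $c$,
$$\ell(z)-\ell(z^*)\le\tau\big\{(1+\varepsilon)Z(z)-H_N\,m(z)\log N\big\},\tag{12}$$
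where $H_N\to\infty$ by A5. When $K_0=1$, we have $m(z)=0$ and the last term is absent.

In the stated range of $c$, we have $1/\rho_2\le\tau\le1/\rho_1$ and $N\le\omega\le N^C$. We claim that
$$\Omega(z)/\Omega(z^*)\le N^{Cm(z)-K^2/C}\qquad(z\ne z^*).$$
For $m(z)\ge1$, and also for $K\ge pN$, this follows directly from (4). In the remaining case $z$ strictly refines $z^*$, and each population contains a cluster that is not a singleton. So $K_1\le K-K_0$, and the exponent of $1/\omega$ in the ratio is at least $(K-K_0)(K+K_0-2)\ge K^2/C$. This proves the claim.

Choose $\varepsilon$ with $(1+\varepsilon)/\rho_1\le1-2\varepsilon$. Whp, for all $c$ in the range, the posterior odds against $z^*$ are at most
$$\sum_{z\ne z^*}\frac{\pi(z)}{\pi(z^*)}\,N^{-K^2/C}\,N^{(C-H_N/\rho_2)m(z)}\,e^{(1-2\varepsilon)Z(z)} .$$
By (5) and (11), the expectation of this sum on $\mathcal E$ is at most
$$C\sum_{K\ge1}(\log N)^Ke^{CK^2}N^{-K^2/C}\ \sum_{m\ge0}N^{(C-H_N/\rho_2)m}\longrightarrow0 .\qquad∎$$

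### Corollary 1: a consistent choice computed from the data

*Assume A5 and fix $\rho>1$. With $c=\rho\,c_0\,(1+\lambda_{\max}(W))$, we have $\Pr(z=z^*\mid X)\to1$.*

**Proof:**

By the uniformity in Proposition 1, it suffices to show that $\|W-G\|_{\rm op}=o_P(1+\theta)$.

Apply (10) to the spans of $xx^\top$, with $x$ in a $1/4$-net of the unit sphere. This gives $\|W_0\|_{\rm op}\le C\sqrt{(1+\theta)\gamma}$ whp.

Since $F_{ab}\le C\theta/N$, each contrast in (9) equals $F_{ab}+o_P((1+\theta)/N)$. The corresponding contrast of $G$ is $F_{ab}$. Double centring a symmetric matrix that is constant on pairs of populations gives the same result as double centring $-\frac12$ times its matrix of contrasts. Both $G$ and $Q_*W$ are already double centred, and filling in the diagonal of $Q_*W$ changes it by at most $\eta$ in operator norm. Hence $\|Q_*W-G\|_{\rm op}=o_P(1+\theta)$. ∎

### Proposition 2: too many populations below the critical value

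*Let $K_0\ge2$ and assume A5. Suppose that either*

- *$c\le\rho\,c_0(1+\theta)$ for a fixed $\rho<1$, or*
- *$c\le c_0$ and $\theta\sqrt N/\log N\to\infty$.*

*Then $\Pr(K>K_0\mid X)\to1$.*

**Proof:**

Put $\phi=1-1/\tau$. By A3, either hypothesis gives $\phi\gg\zeta+\sqrt{\log N/N}$.

*Step 1: scores on the first principal component.* Let $v$ be a unit leading eigenvector of $G$. It is constant within populations and orthogonal to $\mathbf 1$, and its entries are $O(N^{-1/2})$. For $u$ with $B_*u=0$, put $S(u)=(uv^\top+vu^\top)/2$. Then
$$|S(u)-\Pi_0S(u)|\le C|u|/\sqrt N .\tag{13}$$
Indeed, deleting the diagonal and adding $(u_iv_i+u_jv_j)/(N-2)$ to each off-diagonal entry produces an element of $\mathcal T_0$ within this distance.

Define $t=\sqrt{d/(1+\theta)}\,W_0v$. Then $B_*t=0$, and
$$\langle t,u\rangle=\sqrt{d/(1+\theta)}\,\langle W,\Pi_0S(u)\rangle,\qquad 2|S(u)|^2+4\operatorname{tr}S(u)GS(u)=(1+\theta)|u|^2 .$$
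By (8) and (13), $\|\operatorname{Cov}t\|_{\rm op}\le C$ and $\mathbb Et_i^2=1+O(\zeta+N^{-1/2})$.

Write $t=\sum_lt^{(l)}$ as a sum of independent centred contributions from the loci. By (6) and A3, $\sum_l\mathbb E(t_i^{(l)})^4\le C\log^2N/d$. It follows that $\mathbb Et_i^4\le C$ and
$$\operatorname{Var}|t|^2\le\sum_l\mathbb E|t^{(l)}|^4+2|\operatorname{Cov}t|^2\le CN .$$
The empirical moments $M_j=N^{-1}\sum_i|t_i|^j$ therefore satisfy
$$M_2=1+O_P(\zeta+N^{-1/2}),\qquad M_4=O_P(1).$$

*Step 2: splitting each population in two.* Let $z$ refine $z^*$. Since $B_zv=v$ and $v^\top W_0v=0$,
$$|Q_zW_0|^2\ge|B_zW_0B_z|^2\ge2|B_zW_0v|^2 .$$
With $\tau'=(1-C\eta)\tau$, equation (2) gives $\ell(z)-\ell(z^*)\ge\tau'|B_zt|^2/2$.

For $\sigma\in\{\pm1\}^N$, let $z_\sigma$ split each population by sign. For any $b>0$,
$$\tau'|B_{z_\sigma}t|^2/2\ge b\langle t,\sigma\rangle-b^2N/(2\tau').$$
Consequently
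$$\log\Big(2^{-N}\sum_\sigma e^{\ell(z_\sigma)-\ell(z^*)}\Big)\ge\sum_i\log\cosh(bt_i)-\frac{b^2N}{2\tau'} .$$

Whp $M_2-1/\tau'\ge\phi/2$. Using $\log\cosh x\ge x^2/2-x^4/12$ and optimising $b$ gives the lower bound $3N\phi^2/(16M_4)$. Using $\log\cosh x\ge|x|-\log2$ instead gives $N(\tau'M_1^2/2-\log2)$, where $M_1^2\ge M_2^3/M_4$.

On $\{M_4\le H\}$, the better of the two bounds is at least $N\tau\phi^2/C_H$. This is of larger order than $\tau\log N$, and $H$ may be taken arbitrarily large.

We have $\pi(z_\sigma)/\pi(z^*)\ge N^{-C}2^{-N}$, and each partition arises from at most $2^{K_0}$ vectors $\sigma$. By (3), $\Omega(z_\sigma)\ge N^{-C\tau}$. So for every fixed $H'$, whp,
$$\sum_z\pi(z)\Omega(z)e^{\ell(z)}\ge N^{H'\tau}\,\pi(z^*)e^{\ell(z^*)} .\tag{14}$$
Steps 1 and 2 require $\theta>0$ but not A5, and (14) holds simultaneously for all $\tau\ge2$.

*Step 3: partitions with at most $K_0$ clusters.* At most $N^{Cm}$ of these have $m(z)=m$. If $2m<pN$, this is because deleting the mismatched pairs leaves the restriction of $z^*$. Otherwise use the bound $K_0^N$.

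By (10), whp all these partitions satisfy $Z(z)\le C(m(z)+1)\log N$. By (3), (5) and (12), their total weight is at most $N^{C\tau}\pi(z^*)e^{\ell(z^*)}$. Comparison with (14) completes the proof. ∎

### Discussion of Propositions 1 and 2:

The value $c_0$ matches the variance of a single entry of $X$. Clustering uses sums of entries. Along the first principal component, those sums have $1+\theta$ times the variance that the model allows. This inflation is classical for sample covariance matrices (Anderson 1963). fineSTRUCTURE accounts for the excess spread by cutting real populations into slices.

The multiplier can be large. For two populations of 1,000 individuals each with $F_{12}=0.02$, or $F_{ST}\approx0.01$, it is $11$.

## S3: Strong structure

### Proposition 3: the number of spurious populations

*Let $K_0=2$, and let $c/c_0$ be bounded away from zero and infinity. There is a constant $\varepsilon>0$ such that*
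$$\Pr\big(K>\varepsilon\sqrt{\theta/\log N}\ \big|\ X\big)\to1 .$$

**Proof:**

Put $k=\varepsilon\sqrt{\theta/\log N}$ and $\delta=\sqrt{N\log N/d}$. We may assume $k\ge1$. The constants $C$ below do not depend on $\varepsilon$.

*Step 1: the dominant fluctuation.* With two populations, $\mu_l=v\nu_l^\top$ for vectors $\nu_l$ satisfying $\sum_l|\nu_l|^2=d\theta$. Define
$$y=(d\theta)^{-1/2}\sum_le_l\nu_l,\qquad S=2\sqrt{\theta/d}\;S\big((I-B_*)y\big),\qquad R=W_0-\Pi_0S .$$

The $y_i$ are independent, with variance $1+o(1)$. Each is a sum of independent centred terms bounded by $C\log N/\sqrt d=o(N^{-1/2})$. Hence $\sum_i(1+|y_i|)^4\le CN$ whp. The Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities also show that, uniformly, an interval of length $x$ contains at most $Nx+O_P(\sqrt N)$ of the $y_i$. By (13), $|S-\Pi_0S|\le C\delta$ whp.

For $T\in\mathcal T_0$, we have $d\langle R,T\rangle=\sum_l(\xi_l-2g_l)(T)$. Apply (7), Bernstein's inequality, a net and a union bound over pairs of partitions. Whp,
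$$|\Pi_VR|\le C\delta\quad\text{for every }V=\operatorname{range}Q_z+\operatorname{range}Q_{z'}\text{ with }K(z),K(z')\le\sqrt N .$$

*Step 2: a fine partition fits $S$.* Let $k'=\lceil\sqrt{\theta/\log N}\rceil$. Round $y_i/(1+|y_i|)$ towards zero to a multiple of $1/k'$, and transform back to obtain $\hat y_i$. Then $|y_i-\hat y_i|\le(1+|y_i|)^2/k'$.

Let $z'$ divide each population according to $\hat y$. It has at most $4k'=o(\sqrt N)$ clusters. Replacing $y$ by $\hat y$ moves $\Pi_0S$ by at most $C\delta$, and the result is fixed by $Q_{z'}$. Therefore $M'=Q_{z'}W_0$ satisfies
$$|M'-S|\le C\delta,\qquad |\Pi_V(W_0-M')|\le C\delta$$
for every $V$ as above.

*Step 3: a coarse partition does not fit $S$.* Let $z$ refine $z^*$ and have at most $2k$ clusters, and put $M=Q_zW_0$. If $i,j$ share a cluster, rows $i$ and $j$ of $S-M$ have squared distance at least $\theta(y_i-y_j)^2/(2d)$. Averaging over pairs within each cluster gives
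$$|S-M|^2\ge\frac\theta{2d}\,|(I-B_z)y|^2 .$$
The intervals of length $1/(8k)$ centred at the cluster means contain at most $N/2$ of the $y_i$. So $|(I-B_z)y|^2\ge N/(512k^2)$. For small $\varepsilon$, it follows that $|M-M'|\ge\delta/(C\varepsilon)$.

*Step 4: comparison.* Let $U$ be the entrywise logarithm of $Q_{z'}Y/Q_zY$, with zero diagonal. It belongs to $V$, and $|U|\le2(d/L)|M-M'|$. Hence
$$\ell(z')-\ell(z)=\frac{\kappa L^2}{2d}\big\{\langle Q_{z'}Y,U\rangle+\langle Y-Q_{z'}Y,U\rangle\big\}\ge\frac{\kappa d}2\,|M-M'|\Big(\frac{|M-M'|}4-C\delta\Big)\ge\frac{N\log N}{C\varepsilon^2} .$$

Refining a partition by $z^*$ cannot decrease $\ell$. So this bound holds for every partition with at most $k$ clusters. Finally, $\pi(z')\Omega(z')\ge e^{-CN\log N}$. For small fixed $\varepsilon$, the single partition $z'$ therefore outweighs all those partitions together by a diverging factor. ∎

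### Corollary 2: a sample for which every scaling factor fails

*Let $N$ be a multiple of 6. Take three populations of equal size and $L=N^2$ SNPs, with frequencies*
$$\tfrac12+N^{-1/4}+(-1)^lN^{-2/3},\qquad \tfrac12+N^{-1/4}-(-1)^lN^{-2/3},\qquad \tfrac12-2N^{-1/4}.$$
*If any two of the populations are painted and analysed alone, Corollary 1 recovers them exactly. For the full sample,*
$$\sup_{c>0}\Pr(z=z^*\mid X)\to0 .$$

**Proof:**

Here $F_{12}\asymp N^{-4/3}$ and $F_{13},F_{23}\asymp N^{-1/2}$. Each pair satisfies A1–A5. The full sample satisfies A1–A4, with $\theta\asymp N^{1/2}$. For $\tau\ge2$, the conclusion follows from (14).

For $\tau\le2$, let $z^\circ$ merge populations 1 and 2. The matrix $\mathbb EW$ is invariant under exchanging these two populations. The invariant part of $V_{z^*}$ is the orthogonal sum of $V_{z^\circ}$ and the span of $T^{12}$. The proof of (9) therefore gives $|(Q_*-Q_{z^\circ})\mathbb EW|\le CNF_{12}$. By (2) and (6),
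$$\ell(z^*)-\ell(z^\circ)\le C\kappa\big\{dN^2F_{12}^2+O_P(1+\theta)\big\}=O_P(N^{5/6}).$$
On the other hand, $\pi(z^\circ)\Omega(z^\circ)/\pi(z^*)\ge N^{-C}2^{2N/3}$. Thus $z^\circ$ outweighs $z^*$ exponentially, uniformly over $\tau\le2$. ∎

### Discussion of Proposition 3:

Strong structure makes the result more sensitive to $c$. At $c_0$ it can produce polynomially many spurious populations. Raising $c$ removes them, but the increase is dictated by the strongest axis of variation and applies to every axis. Corollary 2 shows that this can erase real fine-scale structure. A better estimator of the scalar $c$ cannot resolve that conflict.

## S4: A single population

When $K_0=1$, the published value lies on the boundary of Proposition 1. The outcome is decided at the next order.

### Proposition 4: the critical value without structure

*Let $K_0=1$. In (a) and (b), suppose that $d=o(N^3/\log^2N)$ and $c=c_0(1+s\sqrt{N/d})$, with $s$ fixed.*

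*(a) If $s<2/3$, then $\Pr(K>k\mid X)\to1$ for every fixed $k$. This includes $c=c_0$.*

*(b) If $s>2/3$, then $\Pr(K=1\mid X)\to1$.*

*(c) If instead $d\log^2N/N^3\to\infty$ and $c=c_0$, then $\Pr(K=1\mid X)\to1$.*

We use one result from random matrix theory. Let $\Xi$ be an $n\times n$ GOE matrix, with off-diagonal variance 1 and diagonal variance 2. For a unit vector $v$ and fixed $\lambda>1$, in probability,
$$\lambda_{\max}(\Xi)/\sqrt n\to2,\qquad \lambda_{\max}(\Xi+\lambda\sqrt n\,vv^\top)/\sqrt n\to\lambda+1/\lambda\tag{15}$$
(see Capitaine et al. 2009). Step 3 below uses Lindeberg replacement, as in Chatterjee (2006). Step 4 adapts the quadratic replica coupling of Guerra and Toninelli (2002).

**Proof:**

In (a) and (b), we have $N\sqrt\gamma\gg\log N$ and $\eta=o(\sqrt\gamma)$.

*Step 1: the third-order expansion.* By exchangeability, $\operatorname{Var}\xi_l(T)$ is a linear combination of $|T|^2$, $|T\mathbf 1|^2$ and $(\mathbf 1^\top T\mathbf 1)^2$. On $\mathcal T$ it therefore equals $|T|^2\,\mathbb E|\Pi Y^{(l)}|^2/\dim\mathcal T$.

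Outside an exponentially rare event, $\Pi Y^{(l)}$ has off-diagonal entries $Y^{(l)}_{ij}-1$. Their second moment is $k_l-1+O(1/N)$, and $\dim\mathcal T=N(N-3)/2$. Hence
$$\operatorname{Var}\xi_l(T)=2(k_l-1)(1+O(1/N))|T|^2 .$$

Only triangles and thrice-repeated pairs of individuals contribute to $\mathbb Eq_l^3$. Thus $\mathbb Eq_l^3=8(k_l-1)\operatorname{tr}T^3+O(\sum|T_{ij}|^3)$. Replacing $q_l$ by $\xi_l$ changes this by $O(|T|^3/\sqrt N)$. By (1), for small $|T|$,
$$\Lambda_l(T):=\log\mathbb Ee^{\xi_l(T)/2}=(k_l-1)\Big(\frac{|T|^2}4+\frac{\operatorname{tr}T^3}6\Big)+O\Big(\frac{|T|^2}N+\frac{|T|^3}{\sqrt N}+\sum|T_{ij}|^3+|T|^4\Big).\tag{16}$$

Put $\mathcal H(T)=\frac12\sum_l\xi_l(T)$ and $\kappa_\pm=\kappa(1\pm C\eta)$. Since $\ell(z^*)=0$, equation (2) gives
$$\max_{T\in V_z}\Big\{\mathcal H(T)-\frac{d|T|^2}{4\kappa_-}\Big\}\le\ell(z)\le\max_{T\in V_z}\Big\{\mathcal H(T)-\frac{d|T|^2}{4\kappa_+}\Big\}.\tag{17}$$

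*Step 2: an upper bound on the posterior odds.* Partitions with $K^2\ge N\log N$ have $\ell(z)\le CK^2$ on $\mathcal E$. By (4) and (5), they contribute $o(1)$ to the odds against $K=1$.

For the other partitions with $K\ge2$, apply (10) with a union bound over $K^N$ labellings. Whp every maximiser $\kappa_+Q_zW$ in (17) belongs to
$$\{T\in V_z:\ |T|^2\le C\gamma\log K,\ \max|T_{ij}|\le2\eta\}.$$
Choose a $d^{-1/2}$-net inside this set, with at most $(CN\log N)^{K(K-1)/4}$ points. Restricting the maximum to the net loses at most 1.

Give each net point mass $\pi(z)/\pi(z^*)$ times the upper bound (4) for $\Omega(z)$. Let $\nu$ be the resulting deterministic measure, summed over $z$. Since $\omega\ge N^{3/2}$ and $K_1\le K-1$, equation (5) shows that partitions with $K$ clusters contribute mass at most $N^{-(K-1)^2/2}$. In particular, the total mass tends to zero. Whp,
$$\frac{\Pr(K\ge2\mid X)}{\Pr(K=1\mid X)}\le o(1)+C\int\exp\Big\{\mathcal H(T)-\frac{d|T|^2}{4\kappa_+}\Big\}\,d\nu(T).\tag{18}$$

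In case (c), equation (16) bounds the logarithm of the mean of the integrand by
$$C\big(N\eta\log K+N\sqrt\gamma\log^{3/2}K\big)=K\cdot o(\log N).$$
So (18) tends to zero in probability, which proves (c).

In case (a), the same calculation and Markov's inequality give, for each fixed $k$, whp,
$$\frac{\Pr(K\le k\mid X)}{\Pr(K=1\mid X)}\le e^{C_kN\sqrt\gamma}.\tag{19}$$

*Step 3: proof of (b).* Choose $\varepsilon>0$ with $\frac23(1+\varepsilon)<s$. If $\lambda_{\max}(T)\le(1+\varepsilon)\sqrt\gamma$, then $\operatorname{tr}T^3\le(1+\varepsilon)\sqrt\gamma|T|^2$. By (16), the integrand in (18) then has mean at most
$$\exp\Big\{\tfrac14d|T|^2\sqrt\gamma\,\big(\tfrac23(1+\varepsilon)-s+o(1)\big)\Big\}\le1 .$$
These matrices contribute $o_P(1)$.

Let $\nu_+$ be the rest of $\nu$, which we may assume is nonzero. As $\kappa_+\le1$, it suffices to prove that
$$\Phi=\log\int e^{\mathcal H(T)-d|T|^2/4}\,d\nu_+(T)\longrightarrow-\infty .$$

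Replace the fields $\xi_l$, one at a time, by independent Gaussian fields with the same covariance. On the support of $\nu_+$, both fields have $\psi_1$ norm at most $b=C\sqrt{\gamma\log N}=o(1)$. Let $[\,\cdot\,]$ denote the average over $T$ under the normalised weights with locus $l$ omitted. Restoring that locus adds $\log[e^{\chi}]$ to $\Phi$, where $\chi=\xi_l/2$ is independent of the weights.

For $0\le u\le1$, the third derivative of $\log[e^{u\chi}]$ is at most $8[|\chi|^3e^{|\chi|}][e^{|\chi|}]$ in absolute value. This has mean $O(b^3)$. The means of the first two derivatives at zero are unchanged by the replacement. Hence replacing all loci changes $\mathbb E\Phi$ by $O(Lb^3)=o(N)$, by A2.

Also $[\chi]\le\log[e^\chi]\le[e^\chi-1]$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Phi=O(Lb^2)=o(N^2)$, both before and after replacement. It is thus enough to show that $\Phi\le-N/C$ whp in the Gaussian case.

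In that case $\mathcal H(T)=\frac12\sqrt{d'}\langle\Xi,T\rangle$, where $\Xi$ is an $N\times N$ GOE matrix and $d'=d(1+O(1/N))$. A Gaussian change of measure gives, for $\varepsilon'>0$,
$$\mathbb E\big[e^\Phi;\ \lambda_{\max}(\Xi)\le(2+\varepsilon')\sqrt N\big]\le N^C\int\Pr\big(\lambda_{\max}(\Xi+\sqrt{d'}T)\le(2+\varepsilon')\sqrt N\big)\,d\nu_+(T).$$

Put $\lambda=1+\varepsilon/2$ and take $3\varepsilon'<\lambda+1/\lambda-2$. The matrix $\sqrt{d'}T$ has an eigenvalue above $\lambda\sqrt N$. It has only $O(\log N)$ eigenvalues below $-\varepsilon'\sqrt N$, since its squared norm is $O(N\log N)$.

Restrict to the orthogonal complement of the eigenvectors of those negative eigenvalues. There $\Xi$ is again GOE, and $\sqrt{d'}T\succeq\lambda\sqrt Nvv^\top-\varepsilon'\sqrt NI$ for some unit $v$. By (15) and Gaussian concentration, the probability in the integral is at most $e^{-N/C}$, uniformly in $T$. The event on the left holds whp by (15). Markov's inequality now proves (b).

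*Step 4: proof of (a).* Fix an integer $r\ge1$ and $\lambda\in(0,1)$ with $\lambda^3/6-s\lambda^2/4>0$. Constants in this step may depend on $r$ and $\lambda$.

Let $\mathcal S$ be the set of $N\times r$ sign matrices in which each of the $2^r$ possible rows occurs a prescribed number of times, within one of $N/2^r$. Each $\sigma\in\mathcal S$ defines a partition $z_\sigma$ by its rows. Put
$$b=\lambda\sqrt\gamma,\qquad T_\sigma=\Pi(b\,\sigma\sigma^\top/N)\in V_{z_\sigma},\qquad \mathcal R=\sigma^\top\sigma'/N .$$

We have $\sigma^\top\sigma=NI+O(1)$ and $\sigma^\top\mathbf 1=O(1)$. Deleting the diagonal and correcting the row sums shows that $\Pi$ moves $b\sigma\sigma^\top/N$ by $O(b/\sqrt N)$. As $\Pi$ is an orthogonal projection,
$$\langle T_\sigma,T_{\sigma'}\rangle=b^2|\mathcal R|^2+O(b^2/N),\qquad |T_\sigma|^2=rb^2+O(b^2/N).$$
Similarly, $\operatorname{tr}T_\sigma^3=rb^3+O(b^3/\sqrt N)$ and $\operatorname{tr}T_\sigma^2T_{\sigma'}\le Cb^3(|\mathcal R|^2+N^{-1/2})$.

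Let $\delta=b^2/N+b^3/\sqrt N+b^4$, so that $d\delta=o(N\sqrt\gamma)$. Equation (16) yields
$$\Gamma_l:=\Lambda_l(T_\sigma+T_{\sigma'})-\Lambda_l(T_\sigma)-\Lambda_l(T_{\sigma'})\le(\tfrac12+o(1))(k_l-1)b^2|\mathcal R|^2+C\delta,\tag{20}$$
$$\sum_l\Lambda_l(T_\sigma)-\frac{d|T_\sigma|^2}{4\kappa_-}=rN\sqrt\gamma\Big(\frac{\lambda^3}6-\frac{s\lambda^2}4+o(1)\Big).\tag{21}$$

It remains to show that typical data attain this gain. Put $\chi_l(\sigma)=\xi_l(T_\sigma)/2-\Lambda_l(T_\sigma)$ and
$$\mathcal M_l=\frac1{|\mathcal S|}\sum_\sigma\exp\sum_{j\le l}\chi_j(\sigma),\qquad a_l=-\mathbb E\log\mathcal M_l .$$
Then $\mathbb E\mathcal M_l=1$, $a_l\ge0$ and $a_0=0$. Let $[\,\cdot\,]$ average over independent $\sigma,\sigma'$ drawn from the normalised weights in $\mathcal M_{l-1}$.

We have $\mathcal M_l/\mathcal M_{l-1}=1+U$, where $U=[e^{\chi_l}]-1$. Given the earlier loci, $U$ has mean zero and variance $[e^{\Gamma_l}-1]$. Moreover,
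$$-\log(1+U)\le-U+U^2+C[\chi_l^4].$$
For $U\ge-1/2$ the first two terms suffice. For $U<-1/2$, use $\log2\le-\log(1+U)\le-[\chi_l]$. Taking expectations and applying (20),
$$a_l-a_{l-1}\le Cb^2\,\mathbb E[|\mathcal R|^2]+C\delta .\tag{22}$$

Let $\varepsilon=(1-\lambda^2)/4$. Two applications of Jensen's inequality give
$$\varepsilon N\,\mathbb E[|\mathcal R|^2]\le2a_{l-1}+\log\Big(\frac1{|\mathcal S|^2}\sum_{\sigma,\sigma'}\exp\Big\{\varepsilon N|\mathcal R|^2+\sum_{j<l}\Gamma_j\Big\}\Big).$$
By (20), the exponent is at most $xN|\mathcal R|^2+Cd\delta$ for a fixed $x<1/2$.

At a cost of a factor $N^C$, replace $\sigma'$ by a matrix of independent signs. For one of its columns $u$ and a standard Gaussian vector $g\in\mathbb R^r$,
$$\mathbb Ee^{x|\sigma^\top u|^2/N}=\mathbb Ee^{\sqrt{2x/N}\,\langle\sigma g,u\rangle}\le\mathbb Ee^{x|\sigma g|^2/N}\le C .$$
Therefore $\varepsilon N\,\mathbb E[|\mathcal R|^2]\le2a_{l-1}+C(\log N+d\delta)$. Since $b^2/N\le1/L$, equation (22) becomes
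$$a_l\le(1+C/L)\,a_{l-1}+C(\log N+d\delta)/L .$$
Iterating gives $a_L=o(N\sqrt\gamma)$. As $\mathbb E|\log\mathcal M_L|\le a_L+2$, we conclude that $\log\mathcal M_L=o_P(N\sqrt\gamma)$.

Finally, $\pi(z_\sigma)\Omega(z_\sigma)/\pi(z^*)\ge N^{-C}/|\mathcal S|$, and each partition has at most $(2^r)!$ labellings. By (17) and (21),
$$\log\frac{\Pr(K=2^r\mid X)}{\Pr(K=1\mid X)}\ge rN\sqrt\gamma\Big(\frac{\lambda^3}6-\frac{s\lambda^2}4-o_P(1)\Big).\tag{23}$$
The constant $C_k$ in (19) does not depend on $r$. Taking $r$ large proves (a). ∎

### Discussion of Proposition 4:

The term $\operatorname{tr}T^3$ in (16) reflects the transitivity of allele sharing: if $i$ matches $j$ and $j$ matches a third individual, then $i$ matches that individual too. The multinomial model has no such dependence, and treats it as evidence of clusters. Triangles also distinguish Wishart from GOE matrices when $d\ll N^3$ (Jiang and Li 2015; Bubeck et al. 2016).

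At $c_0$, equation (23) with $r=1$ and $\lambda\uparrow1$ gives log odds of at least $(1/6-o(1))N^{3/2}d^{-1/2}$ in favour of a false split. For $N=2{,}000$ and $d=60{,}000$, this leading term is about 61, and the corresponding correction to $c$ is about 12%. These figures are evaluations of asymptotic formulas, not simulation results.

All the results concern the exact posterior, rather than the output of a finite MCMC run. They cover linkage only through independent blocks with boundedly many common haplotypes. We have not determined the critical value for rare haplotypes or for painting along continuously recombining chromosomes.
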